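# A short proof of descent and stationarity for robust registration to a compact model set

Claude

*Autonomous unpublished manuscript*

**Abstract** The IRLS-ICP algorithm fits data points to a model set by alternating closest point searches with reweighted least squares fits. We give a short proof of the convergence theorem of Bergström and Edlund: for a compact model set and every criterion function in their class, the objective values decrease to the value at a transformation that satisfies their first-order optimality condition. Every accumulation point of the iterates is such a transformation. Both descent and stationarity follow from one inequality, obtained by pairing a rigid motion with its inverse. The original statement calls the limit a local extremum. Examples show that this cannot mean a local minimum or maximum, and that the theorem can fail for an unbounded model set.

**Keywords** Convergence · ICP · IRLS · M-estimation · Registration · Stationary point

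## 1 Introduction

In rigid registration a set of data points is rotated and translated until it lies close to a model set. The standard method is the iterative closest point (ICP) algorithm, whose objective values were shown to decrease by Besl and McKay [3]. Outliers are handled by replacing the squared distances with a robust criterion function and using iteratively reweighted least squares (IRLS).

Bergström and Edlund [2] analyze the combined IRLS-ICP algorithm for a class $\mathcal Q$ that contains the criterion functions of Huber, Cauchy and Tukey. Their Theorem 1 states that the algorithm converges monotonically to a "local extremum". Their abstract and proof specify that the convergence concerns the objective values. The property they derive for the limit is a first-order optimality condition, and their subsequent discussion allows saddle points. The proof constructs quadratic approximations, interlaces two sequences of values, and classifies the updates that leave these values unchanged. The passage to the limit in a run that never stalls is only indicated.

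The shortest known explanation of the descent is majorization–minimization. An IRLS step minimizes a quadratic upper bound for the objective, see Huber [4, Chap. 7] and Aftab and Hartley [1]. Zhang, Yao and Deng [11] apply this to ICP with Welsch's function. Descent alone does not identify the limit.

The closest earlier argument for stationarity is that of Razaviyayn, Hong and Luo [9, Theorem 1]. They take a limit of the upper bounds, show that an accumulation point minimizes the limiting bound, and transfer its optimality condition to the objective. They assume a convex feasible set and a bound that depends continuously on the iterate and matches the directional derivatives of the objective. Here the feasible set is not convex, and the other two assumptions can fail when a data point has several closest model points. The analyses of Mairal [6] and of Peng and Vidal [7] also rest on smoothness assumptions.

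We prove the theorem of [2], in the sense just described, for all of $\mathcal Q$ and every nonempty compact model set. Neither the closest points nor the least squares solutions need be unique. The idea is to test a rigid motion together with its inverse, so that the first-order terms cancel. This gives a single inequality in which the individual weights no longer appear. At the identity motion it gives descent, and in the limit it gives stationarity.

The scalar bound that we use is the classical IRLS bound [1,2,4], reproved below in one line. Cancelling first-order terms with a transformation and its inverse is also a known device, used for example in Pfister's proof of a Mermin–Wagner type theorem [8]. Our contribution is their combination in Lemma 1. No cited result is used in the proofs.

## 2 Robust registration of point sets

Let $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^3$ be the data points and let the model set $X\subset\mathbb R^3$ be nonempty and compact. Compactness is not stated in [2], but closest points exist everywhere only if $X$ is closed, and Example 2 shows that boundedness cannot be omitted. A rigid motion is a map $T\mathbf x=\mathbf R\mathbf x+\mathbf t$ with $\mathbf R$ a rotation matrix, and $I$ is the identity motion. The objective is the continuous function

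$$
f(T)=\sum_{i=1}^N\varrho\big(\mathrm d(T\mathbf p_i,X)\big),\qquad \mathrm d(\mathbf x,X)=\min_{\mathbf y\in X}\|\mathbf x-\mathbf y\|, \tag{1}
$$

where the norm is Euclidean. The criterion function $\varrho$, with derivative $\psi$, belongs to the class $\mathcal Q$ of [2], which means:

1. $\varrho$ is even and continuously differentiable, with $\varrho(0)=0$;
2. $\varrho$ increases on $[0,\infty)$;
3. $w(r)=\psi(r)/r$ decreases and is bounded above on $(0,\infty)$.

Monotonicity is always meant in the weak sense. With $w(0)=\lim_{r\downarrow0}w(r)$ we have

$$
\varrho(r)=\int_0^r u\,w(u)\,du,\qquad 0\le w(r)\le w(0)\qquad(r\ge0). \tag{2}
$$

**Algorithm 1** (IRLS-ICP [2]) Start from any rigid motion $T_0$. For $k=0,1,\dots$:

1. Put $\mathbf x_i=T_k\mathbf p_i$, choose a point $\mathbf y_i\in X$ closest to $\mathbf x_i$, and put $w_i=w(\|\mathbf x_i-\mathbf y_i\|)$.
2. Choose a rigid motion $S_k$ that minimizes
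$$
g(S)=\sum_{i=1}^N w_i\|S\mathbf x_i-\mathbf y_i\|^2, \tag{3}
$$
taking $S_k=I$ if all weights vanish.
3. Put $T_{k+1}=S_kT_k$.

We write $f_k=f(T_k)$ and suppress the index $k$ on $\mathbf x_i$, $\mathbf y_i$, $w_i$ and $g$. When all weights vanish, the version in [2] stops, whereas ours repeats its last iterate.

Suppose that some weight is positive. For each rotation, the best translation in (3) matches the weighted centroids. A minimizer therefore exists, since the rotations form a compact set. It satisfies $T_{k+1}\bar{\mathbf p}=\bar{\mathbf y}$, where the bars denote weighted means. Thus the translation vector of $T_{k+1}$ has norm at most $\max_i\|\mathbf p_i\|+\max_{\mathbf y\in X}\|\mathbf y\|$, and *the sequence $(T_k)$ is bounded*.

## 3 Convergence analysis

Fix a closed ball $B$ that contains $X$ and all the points $T_k\mathbf p_i$. We measure a rigid motion by its largest displacement,

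$$
|S|=\max_{\mathbf x\in B}\|S\mathbf x-\mathbf x\|.
$$

Keeping the closest points of iteration $k$ fixed in (1) gives the function

$$
F_k(S)=\sum_{i=1}^N\varrho(\|S\mathbf x_i-\mathbf y_i\|).
$$

**Lemma 1** *Let $X$ be nonempty and compact and let $\varrho\in\mathcal Q$. For every $k$ and every rigid motion $S$,*

$$
f(ST_k)\le F_k(S)\le 2f_k-f_{k+1}+Nw(0)|S|^2. \tag{4}
$$

*Proof* The first inequality holds because $\mathbf y_i\in X$ and $\varrho$ increases. Since $w$ decreases, for all $r,s\ge0$, in either order,

$$
\varrho(s)-\varrho(r)=\int_r^s u\,w(u)\,du\le w(r)\int_r^s u\,du=\tfrac12w(r)(s^2-r^2). \tag{5}
$$

Summing over the point pairs gives $F_k(S)-f_k\le\frac12\big(g(S)-g(I)\big)$. Add the same inequality for $S_k$, and use $f_{k+1}\le F_k(S_k)$ and $g(S_k)\le g(S^{-1})$. The result is

$$
F_k(S)+f_{k+1}-2f_k\le\tfrac12\big(g(S)+g(S^{-1})-2g(I)\big). \tag{6}
$$

Since $S$ preserves distances,

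$$
\begin{aligned}
&\|S\mathbf x-\mathbf y\|^2+\|S^{-1}\mathbf x-\mathbf y\|^2-2\|\mathbf x-\mathbf y\|^2\\
&\qquad=\|S\mathbf x-\mathbf y\|^2+\|\mathbf x-S\mathbf y\|^2-\|\mathbf x-\mathbf y\|^2-\|S\mathbf x-S\mathbf y\|^2\\
&\qquad=2(S\mathbf x-\mathbf x)^{\mathrm T}(S\mathbf y-\mathbf y).
\end{aligned}\tag{7}
$$

For $\mathbf x,\mathbf y\in B$ this is at most $2|S|^2$. Hence the right side of (6) is at most $\sum_iw_i|S|^2\le Nw(0)|S|^2$. □

To state the optimality condition, let $S(\mathbf z)$ be the motion whose three rotation angles and three translation components form $\mathbf z\in\mathbb R^6$. Then $|S(\mathbf z)|=O(\|\mathbf z\|)$. By $\nabla f(T)$ we mean the gradient of $f(S(\mathbf z)T)$ at $\mathbf z=\mathbf 0$, when it exists. The condition in [2, Eq. (11)] is

$$
\sum_{i=1}^N\psi(r_i)\nabla r_i=\mathbf 0\quad\text{at }\mathbf z=\mathbf 0,\qquad r_i(\mathbf z)=\|S(\mathbf z)T\mathbf p_i-\mathbf y_i\|. \tag{8}
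$$

Here $\mathbf y_i$ is a closest model point to $T\mathbf p_i$, held fixed, and terms with $r_i=0$ count as zero. The left side is the gradient of $\sum_i\varrho(r_i(\mathbf z))$. This sum is differentiable even at zero residuals, because $\varrho(r)=O(r^2)$ by (2).

**Theorem 1** *Let $X$ be nonempty and compact and let $\varrho\in\mathcal Q$. Every sequence $(T_k)$ generated by Algorithm 1 has an accumulation point, and every accumulation point $T_*$ has the following properties.*

(a) *The values $f_k$ decrease monotonically to $f(T_*)$.*

(b) *For every rigid motion $S$,*
$$
f(ST_*)\le f(T_*)+Nw(0)|S|^2. \tag{9}
$$
*In particular, $\nabla f(T_*)=\mathbf 0$ if $f$ is differentiable at $T_*$.*

(c) *Whether or not $f$ is differentiable at $T_*$, condition (8) holds there for some choice of closest points.*

*Proof* Accumulation points exist because $(T_k)$ is bounded. Let $T_k\to T_*$ along a subsequence. Taking $S=I$ in (4) gives $f_{k+1}\le f_k$, so the continuity of $f$ gives (a).

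Passing to the limit in (4) along the subsequence now gives (9). A function with a nonzero gradient grows linearly in the direction of that gradient, which (9) excludes. This proves (b).

For (c), thin the subsequence so that each $\mathbf y_i$ converges to some $\mathbf y_i^*\in X$. By continuity of $\mathrm d$, this is a closest point to $T_*\mathbf p_i$. The middle term of (4) tends to $F_*(S)=\sum_i\varrho(\|ST_*\mathbf p_i-\mathbf y_i^*\|)$, and $F_*(I)=f(T_*)$. Thus $F_*(S)\le F_*(I)+Nw(0)|S|^2$. As in (b), the gradient of the differentiable function $F_*$ vanishes at $I$, which is (8). □

Parts (a) and (c) are the conclusions of [2, Theorem 1] described in the introduction. Part (c) goes beyond (b) only where $f$ has no gradient. Indeed, for any choice of closest points, $\sum_i\varrho(r_i(\mathbf z))-f(S(\mathbf z)T)$ is nonnegative and vanishes at $\mathbf z=\mathbf 0$. So the left side of (8) equals $\nabla f(T)$ whenever the latter exists.

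## 4 Scaling

A second algorithm in [2] uses the weights $w_i=w(\|\mathbf x_i-\mathbf y_i\|/\sigma_k)$ with a varying scale $\sigma_k$. Decreasing scales are covered by the same inequality. For $\sigma>0$ let $f^\sigma$ be the objective (1) with the criterion function

$$
\varrho_\sigma(r)=\sigma^2\varrho(r/\sigma)=\int_0^{|r|}u\,w(u/\sigma)\,du. \tag{10}
$$

Up to the factor $\sigma^2$, this is the scaled objective of [2].

**Theorem 2** *Let $X$ be nonempty and compact, let $\varrho\in\mathcal Q$, and let $\sigma_k$ decrease to $\sigma_*>0$. With the scaled weights, the iterates have an accumulation point. For every accumulation point $T_*$, the values $a_k=f^{\sigma_k}(T_k)$ decrease to $f^{\sigma_*}(T_*)$, and parts (b) and (c) of Theorem 1 hold for the criterion function $\varrho_{\sigma_*}$.*

*Proof* The iterates are bounded as before. Iteration $k$ is a step of Algorithm 1 for $\varrho_{\sigma_k}\in\mathcal Q$, whose weight function is bounded by $w(0)$. By (10), $\varrho_\sigma$ increases with $\sigma$, so $a_{k+1}\le f^{\sigma_k}(T_{k+1})$. Lemma 1 concerns a single step, and with $F_k$ formed from $\varrho_{\sigma_k}$ it gives

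$$
f^{\sigma_k}(ST_k)\le F_k(S)\le2a_k-a_{k+1}+Nw(0)|S|^2.
$$

Since $\varrho_\sigma(r)$ is continuous in $(\sigma,r)$, the proof of Theorem 1 applies with this inequality in place of (4). □

## 5 Counterexamples

The following examples are not part of the proof. They show that the stronger readings of [2, Theorem 1] are false. Both use $T_0=I$ and $\varrho(r)=r^2/2$, which belongs to $\mathcal Q$. A related failure of local minimality for the $k$-means algorithm is given in [5].

*Example 1 (the limit need not be the value at a local minimum or maximum).* Let $X$ be the sphere of radius 3 about the origin, and let the data points be $\pm\mathbf e_1$. Their unique closest points are $\pm3\mathbf e_1$, and

$$
g(S)=2\|\mathbf t\|^2+2\|\mathbf R\mathbf e_1-3\mathbf e_1\|^2.
$$

The minimizers are exactly the rotations about the first axis. Hence the data points never move, and $f_k=4$ in every run. For $0<\tau<1$, translation by $\tau\mathbf e_1$ gives the value $4+\tau^2>4$, while translation by $\tau\mathbf e_2$ gives $(3-\sqrt{1+\tau^2})^2<4$. Every iterate is therefore a saddle point.

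No local minimum or maximum elsewhere has the value 4 either. Suppose that one did, with the data points at $\mathbf x_1,\mathbf x_2$. Neither point is the origin, since that would give $f\ge9/2$. Differentiation with respect to the translation gives

$$
(\|\mathbf x_1\|-3)\frac{\mathbf x_1}{\|\mathbf x_1\|}+(\|\mathbf x_2\|-3)\frac{\mathbf x_2}{\|\mathbf x_2\|}=\mathbf 0.
$$

The two residuals are then equal, hence both are 2, and the points lie on a line through the origin. Their coordinates on this line belong to $\{\pm1,\pm5\}$ and differ by 2, so they are $1$ and $-1$. Up to a rotation this is the saddle point above, a contradiction.

If every $S_k$ is chosen to be the half turn about the first axis, the sequence $(T_k)$ does not converge. This is why Theorem 1 speaks of accumulation points.

*Example 2 (boundedness cannot be omitted).* Let $H_j=1+\frac12+\dots+\frac1j$. Take the data points $(H_1,\pm\pi,0)$ and the closed set

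$$
X=\big\{\big(H_j,\ \pm(\pi+j^{-1/2}),\ 0\big):j\ge1\big\}.
$$

Suppose that the data points are at $(H_m,\pm\pi,0)$. By symmetry, the closest model point to each lies on its own side of the first axis, where the squared distances are $D_j=(H_j-H_m)^2+1/j$. For $j\le m$ we have $D_j\ge1/m>D_{m+1}$. For $j>m$ we have $H_j-H_m\ge1/j$, and so

$$
D_{j+1}-D_j\ge\frac{2(H_j-H_m)}{j+1}-\frac1{j(j+1)}>0.
$$

Both closest points thus have index $m+1$, and the update moves the data points to $(H_{m+1},\pm\pi,0)$. The iterates tend to infinity, and $f_k=(k+2)^{-2}+(k+2)^{-1}\to0$.

However, $f$ never vanishes, since that would require two model points at distance $2\pi$. Distances between model points on the same side are algebraic numbers, and distances between opposite sides exceed $2\pi$. The limit of $f_k$ is therefore not a value of $f$ at all.

## 6 Discussion

For $S=I$, Lemma 1 is the usual descent argument, and we claim nothing new for that case. The saving is that stationarity comes from the same inequality. The case analysis of stalled updates in [2] disappears, together with any distinction between unique and non-unique least squares solutions.

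The argument of [9] can also be adapted to this setting. One takes limits of the closest points and the weights, forms the limiting least squares problem, shows that the accumulation point solves it, and compares its gradient with that of $f$. Identity (7) replaces these steps. The function $g$ is never differentiated or passed to a limit. The limit in parts (a) and (b) uses only the continuity of $f$, and limits of closest points enter only in part (c).

In particular, parts (a) and (b) do not need $w$ to be continuous. For compact $X$ they hold for every decreasing $w:[0,\infty)\to[0,\infty)$, with $\varrho$ defined by (2). This includes the rejection of point pairs beyond a fixed distance, as in [10], whose criterion function lies outside $\mathcal Q$.
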